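# The Decision Score of High-Dimensional Bootstrap Ensemble Classifiers to Order 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the law of the decision score of an ensemble of Least Squares Support Vector Machines (LSSVMs) trained on concentrated random vectors. The number of classifiers, the sizes of the resamples, their overlaps and their multiplicities are arbitrary. Given a typical test point, the score is Gaussian with explicit mean and variance, up to a Kolmogorov error $d^\varepsilon/N$. Here $d$ is the dimension and $N$ is an effective sample size of the whole ensemble. For the usual resampling schemes with $d\asymp n$, the error is $n^{-1+\varepsilon}$, and the exponent $1$ is optimal. No density or Cramér condition is assumed: we derive the required smoothing from concentration. The classification error follows with the same accuracy. The result extends and quantifies the limit theorem of Tiomoko et al. (2025), and corrects its assertion that the unconditional score is always Gaussian.

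## 1 INTRODUCTION

Bagging trains several classifiers on resampled versions of one data set and averages their scores (Efron, 1979; Breiman, 1996). When the dimension $d$ is comparable with the sample size $n$, the averaged score remains random in the limit. Predicting the classification error then requires its distribution.

Tiomoko et al. (2025) studied this distribution for LSSVMs trained on concentrated vectors. Their main theorem states that the score is asymptotically Gaussian within each class, and gives its mean and variance. The formulas are derived for a bounded number of disjoint subsets, each holding a positive fraction of the data, and come without an error bound. This leaves two questions. *What is the law of the score under an arbitrary resampling scheme? How accurately can deterministic equivalents predict it?*

**Contributions.**

1. **A bound of order $1/n$.** Theorem 4.1 approximates the law of the score at a test point $x$ by $\mathcal N(x^\top\bar w,x^\top\Gamma x)$, with Kolmogorov error $d^\varepsilon/N$. The vector $\bar w$ and the matrix $\Gamma$ are explicit.
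2. **Arbitrary resampling.** The constants do not depend on the resampling scheme. The theorem covers Efron's bootstrap, overlapping subsamples, any number of classifiers and subsets of a single point. The test law may differ from the training laws.
3. **Optimality.** Even for one LSSVM on Gaussian data, no Gaussian approximation has a better exponent (Proposition 4.2).
4. **Classification error.** We obtain the misclassification probability to the same order (Corollary 4.3). We also show that the formula based on an unconditionally Gaussian score can be wrong by a constant (Section 5.2).

**Relation to prior work.** The closest results for non-Gaussian data concern a single estimator. They give convergence without a rate, or Wasserstein rates no faster than $n^{-1/4}$ (Louart, 2026; Zhang et al., 2026). Our rate is also faster than the classical Berry–Esseen rate $n^{-1/2}$.

**Takeaway.** The accuracy of the prediction depends on how many observations the ensemble uses, however few each classifier sees.

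Section 2 reviews the literature and Section 3 sets up the model. Section 4 states the results, Section 5 discusses them and Section 6 concludes. The proofs are in the supplementary material.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Indices $i,j$ refer to observations, $b,c,e$ to classifiers and $\ell$ to classes. The Kolmogorov distance is $d_{\rm K}$, and $\Phi$ is the standard normal distribution function. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $d$ and the resampling scheme.

## 2 RELATED WORK

**Resampling in high dimension.** El Karoui and Purdom (2018) and Clarté et al. (2024) study the validity of the bootstrap when $d\asymp n$. Limiting risks of subsample ensembles are known for ridge regression (Patil et al., 2023; Du et al., 2023) and for M-estimators (Bellec and Koriyama, 2024; Koriyama et al., 2024). Lam et al. (2026) prove central limit theorems for contrasts of one subsampled ridge estimator.

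**Scores on non-Gaussian data.** Mai and Liao (2025) showed that classification scores need not be Gaussian. Yaakoubi et al. (2026) describe the score as a projection of the test point plus independent Gaussian noise, assuming that projections of the estimator are Gaussian. Under a Poincaré inequality, Louart (2026) proves a central limit theorem for such projections, with Wasserstein rate $(\log n)^7n^{-1/4}$. Zhang et al. (2026) prove a Gaussian approximation conditional on the test point, for smooth Lipschitz losses and general penalties. It is qualitative for the estimator itself and has rate $n^{-1/8}$ for a perturbed estimator. The "projection plus noise" form in Corollary 5.1 comes from this line of work.

**Rates of order $1/n$.** Klartag and Sodin (2012) showed that projections in a typical direction can be Gaussian to order $1/n$. Bobkov et al. (2020) extended this, up to a logarithm, to isotropic vectors satisfying a Poincaré inequality. In both papers the direction is uniform on the sphere. Here it is a general concentrated vector, and the projected vector need not be isotropic or satisfy a Poincaré inequality.

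**Methods we borrow.** Leave-one-out expansions that retain the leverage of each observation appear in El Karoui (2018). Lemma B.2 adapts resolvent estimates for concentrated vectors (Louart and Couillet, 2018; Chouard, 2022) to arbitrary weights. Lemma A.2(c) is related to the third-moment bounds of Jiang et al. (2020). We use the differential-equation method of Tikhomirov (1980) and a covariance identity of the type used by Chatterjee (2008). At high frequencies we condition on all but a block of observations, as in Bentkus et al. (1997).

**Contrast with this work.** Several of these papers allow more general losses than ours. For the squared loss, we know of no earlier approximation of the score law beyond order $n^{-1/2}$ on such data, and of none that is uniform over resampling schemes.

## 3 PRELIMINARIES

### 3.1 Weighted LSSVM

The training vectors $x_1,\dots,x_n\in\mathbb R^d$ are independent. Observation $i$ belongs to a fixed class $\ell(i)\in\{1,2\}$, has law $P_{\ell(i)}$ and has label $y_i=(-1)^{\ell(i)}$. The law $P_\ell$ has mean $\mu_\ell$, covariance $\Sigma_\ell$ and second moment $C_\ell=\Sigma_\ell+\mu_\ell\mu_\ell^\top$.

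Resample $b$ is a probability vector $(p_{bi})_{i\le n}$. For example, $p_{bi}$ may be the fraction of draws that selected observation $i$. With regularization $\lambda_b>0$, put $\pi_{bi}=p_{bi}/\lambda_b$. The LSSVM minimizes $\sum_i\pi_{bi}(y_i-x_i^\top w)^2+|w|^2$, so

$$
w_b=Q_b\sum_i\pi_{bi}y_ix_i,\qquad Q_b=\Big(I+\sum_i\pi_{bi}x_ix_i^\top\Big)^{-1}.
$$

### 3.2 Bootstrap Ensembles and Their Effective Size

Given aggregation weights $a_1,\dots,a_m>0$, the decision score is

$$
g(x)=\sum_{b=1}^m a_b\,x^\top w_b .
$$

All weights are deterministic. If they are drawn independently of the data, the results apply conditionally on them. Define the influence $\theta_i$ of observation $i$ and the effective sample size $N\le n$ by

$$
\theta_{bi}=\frac{\pi_{bi}}{1+d\pi_{bi}},\qquad \theta_i=\sum_ba_b\theta_{bi},\qquad N=\frac{\sum_i\theta_i^2}{\max_i\theta_i^2}.
$$

Here are two examples with $a_b=1/m$.

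- For a partition into equal blocks of any size, or the family of all subsets of a given size, with a common $\lambda$, all $\theta_i$ are equal. Thus $N=n$.
- Suppose $d\asymp n$ and $\lambda_b\asymp1$, each resample has at most $n$ draws, and the resamples contain $\gtrsim n$ distinct points on average. Then $\theta_i\le1/d$ and $\sum_i\theta_i\gtrsim1$, so $N\asymp n$. This covers the regime of Tiomoko et al. (2025). With high probability it also covers Efron's bootstrap, for any $m$.

### 3.3 Regime and Data Assumptions

Fix constants $K\ge1$ and $(K_p)_{p\ge1}$.

**Assumption 3.1 (Regime).** $n\le Kd$, and $\lambda_b\ge1/K$ for all $b$.

Call a random vector $z\in\mathbb R^d$ *admissible* if $|\mathbb Ez|\le K$, $\operatorname{Cov}(z)\succeq I/K$, and

$$
\|f(z)-\mathbb Ef(z)\|_{L^p}\le K_p\qquad\text{for all 1-Lipschitz } f \text{ and all } p\ge1.
$$

**Assumption 3.2 (Concentrated vectors).** The laws $P_1,P_2$ are admissible. The test point $x$ is admissible and independent of the training set.

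**Interpretation.** The moment condition follows from the $q$-exponential concentration assumed by Tiomoko et al., for any $q>0$. The bounds on the mean and covariance are nondegeneracy conditions that their statement does not include. Coordinates may be dependent, and the laws need not have densities.

## 4 DISTRIBUTION OF THE DECISION SCORE

### 4.1 Deterministic Equivalents

For each classifier, let $(\delta_{b1},\delta_{b2})$ be the positive solution of

$$
\kappa_{bi}=\frac{\pi_{bi}}{1+\pi_{bi}\delta_{b\ell(i)}},\qquad \bar Q_b=\Big(I+\sum_i\kappa_{bi}C_{\ell(i)}\Big)^{-1},\qquad \delta_{b\ell}=\operatorname{Tr}(C_\ell\bar Q_b).\tag{1}
$$

This is the usual fixed-point system, with weights. It replaces $x_i^\top\bar Q_bx_i$ by its mean, at a relative cost of up to $d^{-1/2}$. To reach order $1/d$ we restore this quadratic form:

$$
\bar\beta_{bi}=\frac{\pi_{bi}}{1+\pi_{bi}x_i^\top\bar Q_bx_i},\qquad A_{bi}=\mathbb E[\bar\beta_{bi}x_ix_i^\top],\qquad R_b=\Big(I+\sum_iA_{bi}\Big)^{-1}.
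$$

**Mean.** Set

$$
\bar w_b=R_b\sum_iy_i\,\mathbb E[\bar\beta_{bi}x_i],\qquad \bar w=\sum_ba_b\bar w_b .
$$

**Variance.** With $\bar\alpha_{bi}=\bar\beta_{bi}(y_i-x_i^\top\bar w_b)$, set

$$
\Gamma_{bci}=\bar Q_b\Big(\mathbb E[\bar\alpha_{bi}\bar\alpha_{ci}x_ix_i^\top]+\kappa_{bi}\kappa_{ci}\,\tau_{bc,\ell(i)}\,C_{\ell(i)}\Big)\bar Q_c,\qquad \Gamma=\sum_{b,c,i}a_ba_c\Gamma_{bci},\tag{2}
$$

where $\tau_{bc,\ell}=\sum_i\operatorname{Tr}(C_\ell\Gamma_{bci})$. This is a $2\times2$ linear system, solved by $\tau_{bc}=(I_2-V_{bc})^{-1}\rho_{bc}$ with

$$
(V_{bc})_{\ell\ell'}=\operatorname{Tr}(C_\ell\bar Q_bC_{\ell'}\bar Q_c)\sum_{i:\ell(i)=\ell'}\kappa_{bi}\kappa_{ci},\qquad
\rho_{bc,\ell}=\sum_i\mathbb E\big[\bar\alpha_{bi}\bar\alpha_{ci}\,x_i^\top\bar Q_cC_\ell\bar Q_bx_i\big].
$$

Lemma B.1 shows that these objects are well defined and that $\Gamma\succeq0$.

### 4.2 Main Result: Conditional Gaussian Law

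**Theorem 4.1 (Law of the decision score).** Under Assumptions 3.1 and 3.2, for every $\varepsilon>0$ and $p\ge1$,

$$
\Big\|\,d_{\rm K}\Big(\mathcal L\big(g(x)\mid x\big),\ \mathcal N\big(x^\top\bar w,\;x^\top\Gamma x\big)\Big)\Big\|_{L^p}\le K'\,\frac{d^\varepsilon}{N}.
$$

The conditional law is over the training set, and the $L^p$ norm is over $x$. The constant $K'$ depends only on $\varepsilon$, $p$ and the constants in the assumptions.

By Markov's inequality, the distance is at most $d^{2\varepsilon}/N$ outside a set of test points whose probability decays faster than any power of $d$.

**Proposition 4.2 (Optimality).** Let $n=2d$, $P_1=P_2=\mathcal N(0,I)$, $m=1$ and $p_{1i}=1/n$, so that $N=n$. Fix a sufficiently small $\lambda_1>0$. For every $\varepsilon>0$ and all large $d$, every $x\ne0$ and every Gaussian law $\nu$ satisfy

$$
d_{\rm K}\big(\mathcal L(g(x)),\nu\big)\ge d^{-1-\varepsilon}.
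$$

### 4.3 Theoretical Classification Error

Assign $x$ to class 2 when $g(x)>\eta$. Let $\mathrm{Err}(\eta)$ be the error probability over the training set and the test point, when the test classes have probabilities $c_1,c_2$. Integrating Theorem 4.1 over $x$ gives the following.

**Corollary 4.3.** Uniformly in $\eta$,

$$
\mathrm{Err}(\eta)=\sum_{\ell=1}^2c_\ell\,\mathbb E_{x\sim P_\ell}\,\Phi\Big((-1)^\ell\,\frac{\eta-x^\top\bar w}{\sqrt{x^\top\Gamma x}}\Big)+O(d^\varepsilon/N).
$$

A Gaussian law of variance zero is read as a point mass.

## 5 DISCUSSION

### 5.1 Formulas Using Two Moments

At the coarser accuracy $d^{-1/2}$, the training laws enter only through their means and covariances. Put

$$
w_b^\circ=\bar Q_b\sum_i\kappa_{bi}y_i\mu_{\ell(i)},\qquad
u_{bc,\ell}=\mathbb E_{z\sim P_\ell}\big[((-1)^\ell-z^\top w_b^\circ)((-1)^\ell-z^\top w_c^\circ)\big],
$$

$$
w^\circ=\sum_ba_bw_b^\circ,\qquad \sigma_\ell^2=\sum_{b,c}a_ba_c\big[(I_2-V_{bc})^{-1}V_{bc}u_{bc}\big]_\ell .
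$$

**Corollary 5.1.** For $x\sim P_\ell$ and an independent $Z\sim\mathcal N(0,1)$,

$$
d_{\rm K}\big(g(x),\;x^\top w^\circ+\sigma_\ell Z\big)\lesssim d^{-1/2}+d^\varepsilon/N.
$$

Consider $m$ disjoint blocks with the same class composition, a common $\lambda$ and $a_b=1/m$. Then $\mu_\ell^\top w^\circ$ is the mean found by Tiomoko et al. Moreover $V_{bc}=0$ for $b\ne c$, which produces a factor $1/m$ in $\sigma_\ell^2$. For overlapping resamples, the terms $b\neq c$ measure the noise that classifiers share.

### 5.2 The Unconditional Score Need Not Be Gaussian

Let a point with label $y$ be $(y+S,Z_2,\dots,Z_d)$, where $S$ is a uniform sign and the $Z_k$ are independent standard Gaussians. This vector has identity covariance and is 2-exponentially concentrated. Use the disjoint blocks above, with fixed $m$ and $\lambda$, and let $d/n\to c_0>0$. All hypotheses of Tiomoko et al. hold.

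Here $w^\circ=(\omega,0,\dots,0)$, where $\omega=B/(1+2B)$ and $B=\sum_i\kappa_{1i}\asymp1$. Also $\sigma_1=\sigma_2=\sigma\asymp1$ by Section F. By Corollary 5.1, the score is asymptotically distributed as $\omega(y+S)+\sigma Z$. This is a mixture of two distinct Gaussians, and it is not Gaussian.

The error at threshold zero is $\frac14+\frac12\Phi(-2\omega/\sigma)+o(1)$. A Gaussian with the same mean and variance would give $\Phi(-\omega/\sqrt{\omega^2+\sigma^2})$. As $c_0\to0$ we have $V_{bb}\to0$, $\sigma\to0$ and $\omega\to1/(\lambda+2)$. The Gaussian prediction then tends to $\Phi(-1)\approx0.16$, while the limiting error is at least $0.25$.

### 5.3 Why the Rate Is 1/n

Suppose $d\asymp n\asymp N$. One observation contributes about $n^{-1}x^\top Qx_i$ to the score, which is of order $n^{-1/2}$. The skewness of such contributions would normally cause an error $n^{-1/2}$. For a typical $x$, however, the third moment of $x^\top Qx_i$ is of order $d$ rather than $d^{3/2}$. Sections B to D show that the corrections due to dependence enjoy the same gain.

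A Kolmogorov bound of order $1/n$ also requires decay of the characteristic function up to frequencies near $n$. This usually calls for a Cramér condition. Lemma E.1 shows that concentration of the test point supplies one.

## 6 CONCLUSION

We have described the score of any resampled LSSVM ensemble, and its classification error, up to $d^\varepsilon/N$. We have not removed the factor $d^\varepsilon$, although the bound on characteristic functions in Proposition D.2 is free of it. Other losses and vanishing regularization are not covered.

---

# Supplementary Materials

Section A collects concentration tools and Section B treats the resolvents. Section C computes the mean and variance of the score. Sections D and E bound its characteristic function at low and high frequencies. Section F deduces the stated results.

## A Conventions and concentration tools

We may assume that $d$ is large. Multiplying all $a_b$ by one constant changes neither $N$ nor the Kolmogorov distances. We therefore normalize so that the first identity below holds. The other relations follow from $N\le n\le Kd$:

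$$
d\sum_i\theta_i^2=1,\qquad \max_i\theta_i=(dN)^{-1/2},\qquad \sum_i\theta_i\lesssim1,\qquad \theta_i+d\theta_i^2+\frac1d\lesssim\frac1N.\tag{A.1}
$$

We also use $\theta_{bi}\le1/d$ and $\sum_i\theta_{bi}\le\sum_i\pi_{bi}\le K$ throughout. Estimates for individual classifiers use no other property of the weights, so they remain valid after observations are deleted.

For a random scalar or vector $U$ and a deterministic $u$, we write $U=O(u)$ if $\||U|\|_{L^p}\lesssim_pu$ for every $p$. Such bounds pass to products, conditional expectations and sums with any number of terms. We write $U=\tilde O(u)$ if $U=O(d^\gamma u)$ for every $\gamma>0$. An event is *overwhelming* if its complement has probability $\lesssim_pd^{-p}$ for every $p$.

The operator $\mathbb E_i$ integrates over $x_i$ only, and $\mathbb E^x$ integrates over everything except $x$. For an observation index $i$ we abbreviate $C_i=C_{\ell(i)}$. We put $C_x=\mathbb Exx^\top$ and $\tilde z=(1,z)\in\mathbb R^{d+1}$.

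Let $U$ be a scalar or vector function of the training set. Burkholder's inequality in Hilbert space, applied to the Doob martingale of $U$, gives

$$
U-U_j=O(u_j)\text{ with }U_j\text{ not depending on }x_j,\text{ for all }j\quad\Longrightarrow\quad U-\mathbb EU=O\Big(\big(\textstyle\sum_ju_j^2\big)^{1/2}\Big).\tag{A.2}
$$

**Lemma A.1.** Let $z$ be admissible. If $|f(u)-f(u')|\le\sum_{k=1}^3L_k(u)|u-u'|^k$ for all $u,u'$, then

$$
\|f(z)-\mathbb Ef(z)\|_{L^p}\lesssim_p\sum_k\|L_k(z)\|_{L^{2p}}.
$$

*Proof.* Let $f_0$ be a median of $f(z)$, and let $r(u)$ be the distance from $u$ to the closed set $\{f\le f_0\}$. The function $r$ is 1-Lipschitz and vanishes with probability at least $1/2$, so $r(z)=O(1)$. Also $(f-f_0)_+\le\sum_kL_kr^k$. Apply Cauchy–Schwarz, and repeat with $-f$. ∎

**Lemma A.2.** Let $z,x$ be independent and admissible, $C=\mathbb Ezz^\top$ and $f=f(z)\in L^2$. For deterministic vectors and matrices, the following hold.

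(a) $v^\top z=O(|v|)$, $Az=O(\|A\|_F)$ and $z^\top Az=\operatorname{Tr}(CA)+O(\|A\|_F)$. In particular $\|C\|\lesssim1$ and $z^\top Az=O(\sqrt d\|A\|_F)$. The same holds for $\tilde z$.

(b) $|\mathbb E[f\tilde z]|+\|\mathbb E[f\tilde z\tilde z^\top]\|+\|\mathbb E[(f-\mathbb Ef)\tilde z\tilde z^\top]\|_F\lesssim\|f\|_{L^2}$.

(c) $\mathbb E_z\big[f\prod_{k=1}^3x^\top A_kz\big]=O\big(d\,\|f\|_{L^2}\prod_k\|A_k\|\big)$.

*Proof.* (a) The first bound is immediate from admissibility. The second follows from the singular value decomposition and Minkowski's inequality. The third is Lemma A.1 with $L_1(u)=|(A+A^\top)u|$ and $L_2=\|A\|$.

(b) Test against unit vectors, or against a matrix of unit Frobenius norm, and use (a) with Hölder's inequality.

(c) Normalize $\|f\|_{L^2}=\|A_k\|=1$, and call the expression $\psi(x)$. By Hölder's inequality it comes from a trilinear form of bounded norm. Lemma A.1 with $L_k(u)\lesssim|u|^{3-k}$ gives $\psi(x)-\mathbb E\psi(x)=O(d)$.

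Next, $\mathbb E\psi(x)=\mathbb E[f\psi'(z)]$ with $\psi'(z)=\mathbb E_x\prod_kx^\top A_kz$. The same argument gives $\psi'(z)-\mathbb E\psi'(z)=O(d)$. Finally,

$$
|\mathbb E\psi'(z)|\le\|\mathbb Ex^{\otimes3}\|_F\,\|\mathbb Ez^{\otimes3}\|_F\lesssim d,
$$

because (b) gives $\|\mathbb Ez^{\otimes3}\|_F^2=\sum_k\|\mathbb E[z_kzz^\top]\|_F^2\lesssim\sum_k(1+d(\mathbb Ez_k)^2)\lesssim d$. ∎

We apply this lemma conditionally when the coefficients are independent of the vector concerned.

Given $i$, call a function $f$ of the training set *$u$-negligible* if $f=O(ud^{-1/2})$ and $\mathbb E_if=O(u/d)$. By Lemma A.2(b) and $\|C_i\|_F\lesssim\sqrt d$, such a function satisfies

$$
\|\mathbb E_i[fx_ix_i^\top]\|_F=O(ud^{-1/2}).\tag{A.3}
$$

There is also a product rule, obtained by expanding. If $f_k-\gamma_k$ is $u_k$-negligible for constants $|\gamma_k|\lesssim u_k$, then $f_1f_2-\gamma_1\gamma_2$ is $u_1u_2$-negligible.

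**Lemma A.3.** Let $v_1,\dots,v_k$ be independent vectors whose number and dimension are $\lesssim d$. If $v_j=O(u)$ and $\|\sum_j\mathbb Ev_jv_j^\top\|\lesssim u^2$, then the matrix with columns $v_j$ has operator norm $\tilde O(u)$.

*Proof.* For independent positive semidefinite $D\times D$ matrices $X_j$ of norm at most $R$, the matrix Chernoff bound (Tropp, 2012) gives $\mathbb P(\|\sum X_j\|\ge r)\le D2^{-r/R}$ whenever $r\ge6\|\sum\mathbb EX_j\|$. Apply it to $v_jv_j^\top\mathbf 1\{|v_j|^2\le R\}$ with $R=d^\gamma u^2$ and $r=d^{2\gamma}u^2$. The norm in the lemma is then at most $d^\gamma u$ on an overwhelming event. Elsewhere, bound it by the Frobenius norm, which is $O(\sqrt d\,u)$, and use Hölder's inequality. ∎

## B Resolvent estimates

### B.1 The fixed-point systems

**Lemma B.1.**

(a) System (1) has a unique positive solution. It satisfies $\delta_{b\ell}\asymp d$, $\kappa_{bi}\asymp\theta_{bi}$ and $\|\bar Q_b^{-1}\|\lesssim1$. If a pair $\delta'$ with entries $\asymp d$ solves (1) up to a bounded error, then $|\delta'-\delta_b|\lesssim1$.

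(b) $\|(I_2-V_{bc})^{-1}\|\lesssim1$, and each of the two terms in (2) contributes a positive semidefinite matrix to $\Gamma$.

*Proof.* (a) Write (1) as $\delta=\Psi(\delta)$, where $\Psi(\delta)_\ell=\operatorname{Tr}(C_\ell(I+S(\delta))^{-1})$ and $0\preceq S(\delta)\preceq K''I$ for a constant $K''$. Thus $\Psi(\delta)_\ell\asymp d$ for all $\delta$.

If $\delta'\le u\delta$ with $u\ge1$, then $S(\delta')\succeq S(\delta)/u$. The weighted arithmetic–geometric mean inequality gives $1+s/u\ge(1+s)u^{-s/(1+s)}$ for $s\geq0$. Hence $\Psi(\delta')\le u^\gamma\Psi(\delta)$ with $\gamma=K''/(1+K'')<1$. So $\Psi$ is a contraction for the complete metric $\max_\ell|\log(\delta_\ell/\delta'_\ell)|$, and (a) follows.

(b) We have $\bar Q_b=\bar Q_b^2+\sum_i\kappa_{bi}\bar Q_bC_i\bar Q_b$ and $\kappa_{bi}\delta_{b\ell(i)}\le1$. Taking traces against $C_\ell$ gives $V_{bb}\delta_b\le\gamma'\delta_b$ for a constant $\gamma'<1$.

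By Cauchy–Schwarz, $|(V_{bc})_{\ell\ell'}|^2\le(V_{bb})_{\ell\ell'}(V_{cc})_{\ell\ell'}$. A second application gives

$$
\sum_{\ell'}|(V_{bc})_{\ell\ell'}|\sqrt{\delta_{b\ell'}\delta_{c\ell'}}\le\gamma'\sqrt{\delta_{b\ell}\delta_{c\ell}}.
$$

The Neumann series of $V_{bc}$ therefore converges and has a bounded sum.

It follows that $\tau$ is the limit of the iteration of (2) started at zero. If both matrices $(\tau_{bc,\ell})_{b,c}$ are positive semidefinite, each term of (2) defines a positive semidefinite block matrix indexed by $(b,c)$. Taking blockwise traces against $C_\ell$ preserves this property. Induction and passage to the limit finish the proof. ∎

### B.2 Leaving out one observation

A superscript $(i)$ or $(J)$ indicates that the weights of observation $i$, or of the set $J$, have been set to zero. Barred quantities always refer to the full scheme. Put

$$
\beta_{bi}=\frac{\pi_{bi}}{1+\pi_{bi}x_i^\top Q_b^{(i)}x_i},\qquad \tilde w_{bi}=(y_i,-w_b^{(i)}),\qquad r_{bi}=\tilde x_i^\top\tilde w_{bi},\qquad \alpha_{bi}=\beta_{bi}r_{bi}.
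$$

The normal equations and the Sherman–Morrison formula give $\alpha_{bi}=\pi_{bi}(y_i-x_i^\top w_b)$ and

$$
w_b=\sum_i\alpha_{bi}x_i,\qquad w_b-w_b^{(i)}=\alpha_{bi}Q_b^{(i)}x_i,\qquad Q_b-Q_b^{(i)}=-\beta_{bi}Q_b^{(i)}x_ix_i^\top Q_b^{(i)}.\tag{B.1}
$$

We have $\|Q_b\|\le1$. Comparing the objective at $w_b$ and at $0$ gives $|w_b|^2\le K$.

By Cauchy–Schwarz, $\beta_{bi}\le x_i^\top(Q_b^{(i)})^{-1}x_i/|x_i|^4$. The numerator equals $|x_i|^2+\sum_{j\ne i}\pi_{bj}(x_i^\top x_j)^2=O(d)$. The event $|x_i|^2\ge d/(2K)$ is overwhelming, and $\beta_{bi}\le\pi_{bi}\le K$ always. Thus $\beta_{bi}=O(\min(\pi_{bi},1/d))$. The same argument applies to $\bar\beta_{bi}$, so

$$
\beta_{bi},\ \bar\beta_{bi},\ \alpha_{bi},\ \bar\alpha_{bi}=O(\theta_{bi}),\qquad \|A_{bi}\|\lesssim\theta_{bi},\qquad |\bar w_b|\lesssim1.\tag{B.2}
$$

Equations (B.1), (B.2) and Lemma A.2(a) yield a stability property. For deterministic $B,v,v'$ of bounded norm,

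$$
\text{deleting one observation changes }(w_b-v)^\top B(w_c-v')\text{ by }O(1/d).\tag{B.3}
$$

The same holds for $\tilde w_{bi}^\top B\tilde w_{ci}$.

**Lemma B.2.** Let $D_{bi}=Q_b^{(i)}-\bar Q_b$. For deterministic $A$,

$$
\operatorname{Tr}(AD_{bi})=O(\|A\|_Fd^{-1/2}).
$$

Moreover, $\beta_{bi}-\kappa_{bi}$ and $\bar\beta_{bi}-\kappa_{bi}$ are $\theta_{bi}$-negligible, and $\|R_b-\bar Q_b\|_F\lesssim d^{-1/2}$.

*Proof.* We drop the index $b$ except in $\theta_{bj}$. Let $\delta'_j=\operatorname{Tr}(C_j\mathbb EQ)$, which depends only on the class of $j$. It is $\asymp d$ because $\mathbb EQ\succeq(\mathbb EQ^{-1})^{-1}$. Put $\kappa'_j=\pi_j/(1+\pi_j\delta'_j)$ and $q_j=x_j^\top Q^{(j)}x_j$. Then

$$
\beta_j-\kappa'_j=-\beta_j\kappa'_j(q_j-\delta'_j)=-\kappa_j'^2(q_j-\delta'_j)+\beta_j\kappa_j'^2(q_j-\delta'_j)^2.\tag{B.4}
$$

*Fluctuations.* Deleting an observation changes $\operatorname{Tr}(C_\ell Q)$ by $O(1)$. By (A.2) and Lemma A.2(a),

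$$
q_j=\delta'_j+O(\sqrt d),\tag{B.5}
$$

and so $\beta_j-\kappa'_j=O(\theta_{bj}d^{-1/2})$. With (B.1), this gives

$$
\operatorname{Tr}(AQ)=\operatorname{Tr}(AQ^{(j)})-\kappa'_j\operatorname{Tr}(C_jQ^{(j)}AQ^{(j)})+O(\theta_{bj}\|A\|_F).
$$

Applying (A.2) again gives $\operatorname{Tr}(A(Q-\mathbb EQ))=O(\|A\|_Fd^{-1/2})$. In particular $\mathbb E_jq_j=\delta'_j+O(1)$, so (B.4) shows that $\beta_j-\kappa'_j$ is $\theta_{bj}$-negligible.

*Expectation.* Let $Q'=(I+\sum_j\kappa'_jC_j)^{-1}$. The resolvent identity and $\pi_jQx_j=\beta_jQ^{(j)}x_j$ give

$$
\mathbb EQ-Q'=\sum_j\mathbb E\Big[\kappa'_j(Q-Q^{(j)})C_j-(\beta_j-\kappa'_j)Q^{(j)}x_jx_j^\top\Big]Q'.
$$

Lemma A.2(b) gives $\|\mathbb E(Q-Q^{(j)})\|\lesssim1/d$. Together with (A.3), this bounds the Frobenius norm of the $j$th term by a constant times $\theta_{bj}d^{-1/2}$. Hence $\|\mathbb EQ-Q'\|_F\lesssim d^{-1/2}$.

Thus $\delta'$ solves (1) up to a bounded error. Lemma B.1 gives $|\delta'-\delta|\lesssim1$, so $|\kappa'_j-\kappa_j|\lesssim\theta_{bj}/d$ and $\|Q'-\bar Q\|\lesssim1/d$. We conclude that $\|\mathbb ED_{bi}\|_F\lesssim d^{-1/2}$. The fluctuation bound, applied to $Q^{(i)}$, proves the first claim.

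The claim for $\beta_{bi}$ also follows. For $\bar\beta_{bi}$, use (B.4) with $x_i^\top\bar Qx_i$ and its mean. Finally, apply (A.3) to $R-\bar Q=R\sum_i(\kappa_iC_i-A_i)\bar Q$. ∎

A direct estimate bounds the next vector by $O(\sqrt d)$. The improvement to $O(1)$ is what makes the deterministic equivalents accurate to order $1/d$.

**Lemma B.3.** For deterministic $B$ with $\|B\|\lesssim1$,

$$
\mathbb E_i\big[(x_i^\top D_{ci}Bx_i)\,r_{bi}\,\tilde x_i\big]=O(1).\tag{B.6}
$$

Consequently,

$$
\mathbb E_i\big[(\beta_{ci}-\bar\beta_{ci})\,r_{bi}\,\tilde x_i\big]=O(\theta_{ci}/d).\tag{B.7}
$$

*Proof.* Write $D=D_{ci}$ and $\tilde w=\tilde w_{bi}$. Define the linear map

$$
T(M)=\mathbb E_i\big[(x_i^\top MBx_i-\operatorname{Tr}(C_iMB))\,\tilde x_i\tilde x_i^\top\big].
$$

By Lemma A.2, $\|T(M)\|_F\lesssim\|M\|_F$. The left side of (B.6) equals $\operatorname{Tr}(C_iDB)\,\mathbb E[\tilde x_i\tilde x_i^\top]\tilde w+U$, where $U=T(D)\tilde w$. The first term is $O(1)$ by Lemma B.2.

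For a deterministic unit vector $v$, each coordinate of $T(D)v$ has the form $\operatorname{Tr}(AD)$ with $\|A\|_F\lesssim1$. It is therefore $O(d^{-1/2})$. Hence $T(D)v=O(1)$ and $v^\top U=O(1)$. Taking $v$ parallel to $\mathbb EU$ gives $|\mathbb EU|\lesssim1$.

Now delete an observation $j\ne i$. By (B.1), $D=D'-\beta Qx_jx_j^\top Q$ and $\tilde w=\tilde w'+\alpha Px_j$. Here $\alpha,\beta=O(1/d)$, the quantities $D',\tilde w',Q,P$ do not depend on $x_j$, and $\|D'\|,\|Q\|,\|P\|\le1$. Then

$$
U-T(D')\tilde w'=\alpha T(D')Px_j-\beta T(Qx_jx_j^\top Q)\tilde w'-\alpha\beta T(Qx_jx_j^\top Q)Px_j.
$$

The first term is $O(d^{-1/2})$ because $\|T(D')\|_F\lesssim\sqrt d$. The third is $O(d^{-2}\cdot d\cdot\sqrt d)$.

For the second, the map $M\mapsto T(QMQ)\tilde w'$ is bounded from the Frobenius norm to $\mathbb R^{d+1}$ and does not depend on $x_j$. Its value at $C_j$ has norm $\lesssim\sqrt d$. Each coordinate of its value at $x_jx_j^\top-C_j$ is $O(1)$ by Lemma A.2(a). So the second term is also $O(d^{-1/2})$. Now (A.2) gives $U-\mathbb EU=O(1)$, proving (B.6).

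For (B.7), note that $x_i^\top Dx_i=O(\sqrt d)$. Hence

$$
\beta_{ci}-\bar\beta_{ci}=-\beta_{ci}\bar\beta_{ci}\,x_i^\top Dx_i=-\kappa_{ci}^2\,x_i^\top Dx_i+O(\theta_{ci}^2).
$$

Apply (B.6) to the first term and Lemma A.2(b) to the remainder. ∎

### B.3 Nondegeneracy

The contributions of one observation to different classifiers cannot cancel.

**Lemma B.4.** Fix $i$. Let $(Q'_b,w'_b)_b$ be either $(\bar Q_b,\bar w_b)_b$ or $(Q_b^{(J)},w_b^{(J)})_b$ for a set $J\ni i$. Put

$$
Y_i=\sum_ba_b\,\frac{\pi_{bi}(y_i-x_i^\top w'_b)}{1+\pi_{bi}x_i^\top Q'_bx_i}\,Q'_bx_i .
$$

On an overwhelming event, $\mathbb E_i|Y_i-\mathbb E_iY_i|^2\gtrsim d\theta_i^2$.

*Proof.* Assume $\theta_i>0$. By Lemma A.2(a) or (B.5), $x_i^\top Q'_bx_i=\delta'_b+O(\sqrt d)$ for a deterministic $\delta'_b\asymp d$. Put $\gamma_b=a_b\pi_{bi}\delta'_b/(1+\pi_{bi}\delta'_b)$, $\gamma=\sum_b\gamma_b\asymp d\theta_i$ and $v=\gamma^{-1}\sum_b\gamma_bw'_b$. Then

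$$
x_i^\top Y_i=\gamma\,(y_i-x_i^\top v)+O(\theta_i\sqrt d).
$$

The vector $v$ does not depend on $x_i$, so $\mathbb E_i(y_i-x_i^\top v)^2\ge(1-K|v|)_+^2+|v|^2/K\gtrsim1$.

On the other hand, $|x_i|=\mathbb E|x_i|+O(1)$ and $Y_i=O(\theta_i\sqrt d)$. Thus $|x_i^\top Y_i|\le(\mathbb E|x_i|)|Y_i|+O(\theta_i\sqrt d)$, with $\mathbb E|x_i|\lesssim\sqrt d$. Taking $L^2$ norms in $x_i$ gives

$$
\theta_i\sqrt d\lesssim(\mathbb E_i|Y_i|^2)^{1/2}+O(\theta_i).
$$

Finally, $\mathbb E_iY_i=O(\theta_i)$ by Lemma A.2(b). Markov's inequality completes the proof. ∎

By (B.2), $|\rho_{bc}|\lesssim d\sum_i\theta_{bi}\theta_{ci}\lesssim1$. Hence $|\tau_{bc}|\lesssim1$, $\|\Gamma_{bci}\|\lesssim\theta_{bi}\theta_{ci}$ and $\|\Gamma\|\lesssim1/d$. Lemma B.1(b) and the barred case of Lemma B.4 give $\operatorname{Tr}\Gamma\ge\sum_i\mathbb E|Y_i|^2\gtrsim1$. Therefore

$$
x^\top\Gamma x=\operatorname{Tr}(C_x\Gamma)+O(d^{-1/2}),\qquad \operatorname{Tr}(C_x\Gamma)\asymp1.\tag{B.8}
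$$

## C Mean and variance of the decision score

### C.1 Mean

The definition of $\bar w_b$ and (B.1) give the exact decomposition

$$
w_b-\bar w_b=\sum_i\zeta_{bi},\qquad \zeta_{bi}=R_b\Big(\alpha_{bi}x_i-\mathbb E_i[\bar\beta_{bi}r_{bi}x_i]+\alpha_{bi}A_{bi}Q_b^{(i)}x_i\Big).
$$

Indeed, the bracket equals $\alpha_{bi}x_i+A_{bi}w_b-y_i\mathbb E[\bar\beta_{bi}x_i]$. By (B.7) and Lemma A.2(b), $\mathbb E_i\zeta_{bi}=O(\theta_{bi}/d)$. Summing over $i$, and using $|\mathbb E(w_b-w_b^{(i)})|\lesssim1/d$, we get

$$
|\mathbb Ew_b^{(i)}-\bar w_b|\lesssim1/d.\tag{C.1}
$$

Set $\xi_{bi}=x^\top\zeta_{bi}$ and $\Delta_{bi}=x^\top(w_b-w_b^{(i)})=\alpha_{bi}x^\top Q_b^{(i)}x_i$. Since $x$ is independent of the training set,

$$
\xi_{bi},\Delta_{bi}=O(\theta_{bi}\sqrt d),\qquad \mathbb E_i\xi_{bi}=O(\theta_{bi}/d),\qquad \mathbb E_i\Delta_{bi}=O(\theta_{bi}).\tag{C.2}
$$

The difference $\xi_{bi}-\alpha_{bi}x^\top R_bx_i$ is the sum of an $O(\theta_{bi})$ term not depending on $x_i$ and an $O(\theta_{bi}d^{-1/2})$ term. With (C.2) and Lemma A.2(c), this gives

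$$
\mathbb E_i[\xi_{bi}\Delta_{ci}]=x^\top R_b\,\mathbb E_i[\alpha_{bi}\alpha_{ci}x_ix_i^\top]\,Q_c^{(i)}x+O(\theta_{bi}\theta_{ci}),\tag{C.3}
$$

$$
\mathbb E_i[\xi_{bi}\Delta_{ci}\Delta_{ei}]=O(d\,\theta_{bi}\theta_{ci}\theta_{ei}).\tag{C.4}
$$

### C.2 Variance

Fix $b,c,i$. Put $h=\theta_{bi}\theta_{ci}$, $f=\bar\beta_{bi}\bar\beta_{ci}r_{bi}r_{ci}$ and

$$
G=x^\top\bar Q_b\,\mathbb E_i[fx_ix_i^\top]\,\bar Q_cx+(\mathbb Ef)\,x^\top\bar Q_bC_iD_{ci}x.\tag{C.5}
$$

**Lemma C.1.** $\mathbb E_i[\xi_{bi}\Delta_{ci}]=G+O(h)$ and $\mathbb E^xG=x^\top\Gamma_{bci}x+O(h)$.

*Proof. Step 1: reduction to $G$.* We have

$$
\alpha_{bi}\alpha_{ci}-f=\big[\kappa_{ci}(\beta_{bi}-\bar\beta_{bi})+\kappa_{bi}(\beta_{ci}-\bar\beta_{ci})\big]r_{bi}r_{ci}+O(h/d),
$$

which is $h$-negligible by (B.7). A matrix independent of $x$ with Frobenius norm $O(hd^{-1/2})$ has quadratic form $O(h)$ at $x$. By (A.3) and Lemma B.2, we may therefore replace $\alpha_{bi}\alpha_{ci}$ by $f$, and $R_b$ by $\bar Q_b$, in (C.3).

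Write $Q_c^{(i)}=\bar Q_c+D$ with $D=D_{ci}$. The part containing $\bar Q_c$ is the first term of $G$. In the other part, write $\mathbb E_i[fx_ix_i^\top]=(\mathbb E_if)C_i+W$, where $\|W\|_F=O(h)$.

We have $x^\top\bar Q_bC_iDx=O(\sqrt d)$ by Lemmas A.2(a) and B.2. Also $\mathbb E_if=\tilde w_{bi}^\top\mathbb E[\bar\beta_{bi}\bar\beta_{ci}\tilde x_i\tilde x_i^\top]\tilde w_{ci}$, which equals $\mathbb Ef+O(hd^{-1/2})$ by (B.3) and (A.2). This produces the second term of $G$, up to $O(h)$.

It remains to bound the contribution of $W$. Let $q=x_i^\top DC_x\bar Q_bx_i$, so that $q=O(\sqrt d)$ and $\mathbb E_iq=O(1)$. Lemma A.2(a) and then (B.6) give

$$
x^\top\bar Q_bWDx=\mathbb E_i[(f-\mathbb E_if)q]+O(h)=\kappa_{bi}\kappa_{ci}\,\mathbb E_i[r_{bi}r_{ci}q]+O(h)=O(h).
$$

*Step 2: the mean of $G$.* The second term of (C.5) has conditional mean $O(h)$, because $\|\mathbb ED\|_F\lesssim d^{-1/2}$. For the first, define

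$$
S=\mathbb E\big[(w_b^{(i)}-\bar w_b)(w_c^{(i)}-\bar w_c)^\top\big],\qquad \hat\tau_{bc,\ell}=\mathbb E\big[(w_b-\bar w_b)^\top C_\ell(w_c-\bar w_c)\big].
$$

For unit $v$, (A.2), (B.1) and (C.1) give $v^\top(w_b^{(i)}-\bar w_b)=O(d^{-1/2})$. Hence $\|S\|\lesssim1/d$. By (B.3), $\operatorname{Tr}(C_iS)=\hat\tau_{bc,\ell(i)}+O(1/d)$. Thus $\hat\tau_{bc,\ell(i)}$ is bounded and $x_i^\top Sx_i-\hat\tau_{bc,\ell(i)}$ is $1$-negligible.

By (C.1),

$$
\mathbb E[f\mid x_i]=\bar\alpha_{bi}\bar\alpha_{ci}+\bar\beta_{bi}\bar\beta_{ci}\,x_i^\top Sx_i+O(h/d).
$$

By the product rule, this differs from $\bar\alpha_{bi}\bar\alpha_{ci}+\kappa_{bi}\kappa_{ci}\hat\tau_{bc,\ell(i)}$ by an $h$-negligible term. So (A.3) gives $\mathbb E^xG=x^\top\hat\Gamma_{bci}x+O(h)$, where $\hat\Gamma_{bci}$ is (2) with $\hat\tau$ in place of $\tau$.

*Step 3: identifying $\hat\tau$.* Apply Steps 1 and 2 with a test point $x\sim P_\ell$. Using (C.2),

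$$
\hat\tau_{bc,\ell}=\sum_i\mathbb E\Big[\xi_{bi}\big(x^\top(w_c^{(i)}-\bar w_c)+\Delta_{ci}\big)\Big]=\sum_i\operatorname{Tr}(C_\ell\hat\Gamma_{bci})+O(1/d).
$$

That is, $\hat\tau_{bc}=\rho_{bc}+V_{bc}\hat\tau_{bc}+O(1/d)$. Lemma B.1(b) gives $|\hat\tau_{bc}-\tau_{bc}|\lesssim1/d$. Hence $\|\hat\Gamma_{bci}-\Gamma_{bci}\|\lesssim h/d$, which proves the second claim for any admissible $x$. ∎

## D Low frequencies

Let $\xi_i=\sum_ba_b\xi_{bi}$ and $\Delta_i=\sum_ba_b\Delta_{bi}$. Define

$$
F=g(x)-x^\top\bar w=\sum_i\xi_i,\qquad F^{(i)}=F-\Delta_i,\qquad \varphi(t)=\mathbb E^xe^{\mathrm itF}.
$$

The variable $F^{(i)}$ does not depend on $x_i$.

**Lemma D.1.** With $G$ and $h$ as in Section C.2,

$$
\mathbb E^x\big[(G-\mathbb E^xG)\,e^{\mathrm itF^{(i)}}\big]=O\big((1+t^2)h\big).
$$

*Proof.* Let $H_j$ be $e^{\mathrm itF^{(i)}}$ evaluated after replacing $x_{j+1},\dots,x_n$ by independent copies. The martingale decomposition of $G$ shows that the left side equals

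$$
\sum_{j\ne i}\mathbb E^x[(G-\mathbb E_jG)H_j].
$$

By (B.1), $H_j$ is the product of $e^{\mathrm it\Delta'}$ and a factor of modulus one not depending on $x_j$. Here $\Delta'=\sum_ea_e\alpha'_e\,x^\top Q'_ex_j$. The scalars $\alpha'_e=O(\theta_{ej})$ do not depend on $x$, and the matrices $Q'_e$ have norm at most one and depend on neither $x$ nor $x_j$. As in (C.2), $\Delta'=O(\theta_j\sqrt d)$ and $\mathbb E_j\Delta'=O(\theta_j)$.

Let $\partial G$ be the change in $G$ caused by including observation $j$, with all deterministic coefficients held fixed. We claim that

$$
\partial G=O(h),\qquad \mathbb E_j[\partial G\,\Delta']=O(h\theta_j).\tag{D.1}
$$

Since $G-\mathbb E_jG=\partial G-\mathbb E_j\partial G$, a first-order expansion of $e^{\mathrm it\Delta'}$ then bounds the $j$th summand by $O(h|t|\theta_j+ht^2d\theta_j^2)$. Summing with (A.1) proves the lemma.

We now prove (D.1). The second term of (C.5) changes by

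$$
-(\mathbb Ef)\,\beta\,(x^\top\bar Q_bC_iQx_j)(x^\top Qx_j),
$$

where $\beta=O(1/d)$ and $Q=Q_c^{(\{i,j\})}$. This is $O(h)$. Its product with $\Delta'$ has three factors of the form $x^\top Ax_j$, so Lemma A.2(c) gives the second bound in (D.1).

The first term of (C.5) equals $\tilde w_{bi}^\top B(x)\tilde w_{ci}$, where

$$
B(x)=\mathbb E_i\big[\bar\beta_{bi}\bar\beta_{ci}(x^\top\bar Q_bx_i)(x^\top\bar Q_cx_i)\,\tilde x_i\tilde x_i^\top\big],\qquad \|B(x)\|=O(hd).
$$

Write $\tilde w_{bi}=\tilde w'_b+\alpha_bP_bx_j$ as in Lemma B.3, and likewise for $c$. The change consists of two linear terms and one quadratic term.

One linear term is $\alpha_bx_j^\top P_b^\top B(x)\tilde w'_c=O(h)$, and the other is symmetric. Put $M=\sum_ea_eQ'_e\,\mathbb E_j[\alpha'_e\alpha_bx_jx_j^\top]$. This matrix does not depend on $x$, and $\|M\|=O(\theta_j/d)$. Multiplying the linear term by $\Delta'$ and applying $\mathbb E_j$ gives

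$$
x^\top MP_b^\top B(x)\tilde w'_c=\mathbb E_i\big[\bar\beta_{bi}\bar\beta_{ci}(\tilde x_i^\top\tilde w'_c)\,(x^\top\bar Q_bx_i)(x^\top\bar Q_cx_i)(x^\top MP_b^\top\tilde x_i)\big].
$$

Since $P_b^\top\tilde x_i=-Q_b^{(\{i,j\})}x_i$, this is $O(h\theta_j)$ by Lemma A.2(c).

By Lemma A.2(a), the quadratic term is

$$
\alpha_b\alpha_c\,x_j^\top P_b^\top B(x)P_cx_j=\alpha_b\alpha_c\operatorname{Tr}(C_jP_b^\top B(x)P_c)+O(hd^{-1/2}).
$$

The trace is $O(hd^2)$ and does not depend on $x_j$. Also $\mathbb E_j[\alpha_b\alpha_c\Delta']=O(\theta_j/d^2)$ by Lemma A.2(a,b). Both bounds in (D.1) follow. ∎

**Proposition D.2.** With $v=x^\top\Gamma x$, for every real $t$,

$$
\varphi(t)=e^{-vt^2/2}+O\big(|t|(1+|t|)^3/N\big).
$$

*Proof.* We have $\varphi'(t)=\mathrm i\sum_i\mathbb E^x[\xi_ie^{\mathrm itF}]$. Taylor's formula and (C.2) give

$$
\mathbb E^x[\xi_ie^{\mathrm itF}]=\mathbb E^x\Big[e^{\mathrm itF^{(i)}}\,\mathbb E_i\big(\xi_i+\mathrm it\xi_i\Delta_i-\tfrac{t^2}2\xi_i\Delta_i^2\big)\Big]+O(|t|^3d^2\theta_i^4).
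$$

Put $v_i=\sum_{b,c}a_ba_c\,x^\top\Gamma_{bci}x=O(d\theta_i^2)$. By (C.2), (C.4) and Lemmas C.1 and D.1, the right side equals

$$
\mathrm it\,v_i\,\mathbb E^xe^{\mathrm itF^{(i)}}+(1+|t|)^3\,O\big(\theta_i/d+\theta_i^2+d\theta_i^3+d^2\theta_i^4\big).
$$

Moreover, (C.2) gives $\mathbb E^xe^{\mathrm itF^{(i)}}=\varphi(t)+O(|t|\theta_i+t^2d\theta_i^2)$. Summing over $i$ with (A.1), we obtain

$$
\varphi'(t)=-tv\,\varphi(t)+O\big((1+|t|)^3/N\big).
$$

Since $\varphi(0)=1$ and $v\ge0$, variation of constants and Minkowski's inequality finish the proof. ∎

## E High frequencies

Fix $0<\varepsilon\le1/4$ and put $\Lambda=d^{\varepsilon/100}$.

### E.1 Concentration implies a Cramér condition

**Lemma E.1.** Let $x$ be admissible. Let $Y$ be independent of $x$, with $\mathbb E|Y|^2\ge d/\Lambda^2$ and $\|u^\top Y\|_{L^4}\le\Lambda|u|$ for all $u$. For each $0<s\lesssim d^{-\varepsilon}$, on an overwhelming event,

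$$
\chi_s(x):=\mathbb E_Y\big[1-\cos(s\,x^\top Y)\big]\ge d^{-\varepsilon/4}\min(1,s^2d).
$$

*Proof.* Suppose first that $s\sqrt d\ge\Lambda^4$. With $C_Y=\mathbb EYY^\top$, consider the map

$$
\Xi(x)=sC_Yx-\mathbb E_Y[Y\sin(s\,x^\top Y)].
$$

We show that it has large variance, while its gradient is controlled by $\chi_s$.

The second term of $\Xi$ has norm at most $\Lambda$, and $\|C_Y\|_F\ge\operatorname{Tr}(C_Y)/\sqrt d\ge\sqrt d/\Lambda^2$. Since $\operatorname{Cov}(x)\succeq I/K$,

$$
\Big(\sum_{k=1}^d\operatorname{Var}\Xi_k(x)\Big)^{1/2}\ge\frac{s\sqrt d}{\sqrt K\Lambda^2}-\Lambda\gtrsim\frac{s\sqrt d}{\Lambda^2}.
$$

On the other hand, $\nabla\Xi_k(x)=s\,\mathbb E_Y[(1-\cos(s\,x^\top Y))Y_kY]$ has norm at most $s\Lambda^2\sqrt{2\chi_s(x)}$. The Hessian of $\Xi_k$ has operator norm at most $s^2\Lambda^3$. Lemma A.1 and $\chi_s\le2$ give

$$
(\operatorname{Var}\Xi_k(x))^{1/2}\lesssim s\Lambda^2(\mathbb E\chi_s)^{1/4}+s^2\Lambda^3.
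$$

As $s\Lambda^5\to0$, the two displays imply $\mathbb E\chi_s\gtrsim\Lambda^{-16}$. The function $\chi_s$ is $s\Lambda$-Lipschitz, and $s\Lambda^{17}\lesssim d^{-\varepsilon/2}$. Hence $\chi_s(x)\gtrsim\Lambda^{-16}$ on an overwhelming event.

If $s\sqrt d<\Lambda^4$, let $L=\lceil\Lambda^4/(s\sqrt d)\rceil$. The first case applies to $Ls\le2\Lambda^4d^{-1/2}$. Since $1-\cos(Lu)\le L^2(1-\cos u)$, we get $\chi_s\ge L^{-2}\chi_{Ls}\gtrsim\Lambda^{-24}s^2d$. The claim follows in both cases because $d^{-\varepsilon/4}=\Lambda^{-25}$. ∎

### E.2 Decay of the characteristic function

**Proposition E.2.** For every $p$, uniformly in $d^\varepsilon\le|t|\le Nd^{-\varepsilon}$, we have $\mathbb E|\varphi(t)|\lesssim_pd^{-p}$.

*Proof.* We isolate a block of observations that is large enough to force decay, and small enough that its members interact weakly. We may assume $N\ge d^{2\varepsilon}$.

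*Step 1: choice of the block.* Indices with $\theta_i^2\le1/(2dn)$ contribute at most $1/2$ to $d\sum_i\theta_i^2=1$. The others fall into $\lesssim\log d$ dyadic ranges. So there are a number $\vartheta$ and a set $\mathcal I$ such that

$$
\vartheta/2<\theta_j\le\vartheta\quad(j\in\mathcal I),\qquad d^{-1}\lesssim\vartheta\le(dN)^{-1/2},\qquad |\mathcal I|\gtrsim\frac1{d\vartheta^2\log d}.
$$

Put $s=|t|\vartheta$, so that $d^{\varepsilon-1}\lesssim s\lesssim d^{-\varepsilon}$. Let $k=\lceil d^{\varepsilon/2}/\min(1,s^2d)\rceil$.

If $s^2d\ge1$, then $k\le2d^{\varepsilon/2}$, while $|\mathcal I|\gtrsim N/\log d$. Otherwise $k\le2d^{\varepsilon/2}/(s^2d)\le2d^{-3\varepsilon/2}/(d\vartheta^2)$. In both cases,

$$
k\le|\mathcal I|,\qquad k/d\lesssim d^{-\varepsilon},\qquad ks\lesssim d^{-\varepsilon/2}.\tag{E.1}
$$

Choose $J\subset\mathcal I$ with $|J|=k$. Let $\mathcal G$ be generated by $x$ and the observations outside $J$.

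*Step 2: expansion in the block.* Fix $b$, discard the indices of $J$ with $\pi_{bj}=0$, and write $Q=Q_b^{(J)}$. Let $Z$ have columns $\sqrt{\theta_{bj}}\,x_j$ for $j\in J$, and let $W$ be $Z^\top QZ$ with its diagonal set to zero. Define vectors $u,\varrho$ and a diagonal matrix $\Omega$ by

$$
u_j=\frac{\alpha_{bj}}{\sqrt{\theta_{bj}}},\qquad \varrho_j=\sqrt{\theta_{bj}}\,(y_j-x_j^\top w_b^{(J)}),\qquad \Omega_{jj}=\frac{\pi_{bj}/\theta_{bj}}{1+\pi_{bj}x_j^\top Qx_j}.
$$

The normal equations give $w_b=w_b^{(J)}+QZu$ and $u=\Omega(\varrho-Wu)$. Iterating, for any fixed integer $M\geq1$,

$$
w_b=w_b^{(J)}+\sum_{l=0}^MQZ(-\Omega W)^l\Omega\varrho+QZ(-\Omega W)^{M+1}u.\tag{E.2}
$$

Put $\nu_b^2=\sum_{j\in J}\theta_{bj}\le k/d$. By (B.2) and Lemma A.3, $u,\varrho=O(\nu_b)$ and $\|\Omega\|,\|Z\|=\tilde O(1)$.

We claim that $\|W\|=\tilde O(\nu_b)$. The matrix $W$ is four times the average, over subsets $S\subset J$, of the block $Z_S^\top QZ_{J\setminus S}$ padded with zeros. Given $Q$ and $Z_S$, the columns of this block are independent. Their conditional $L^p$ norms are $\lesssim_p\|Z_S\|_F/\sqrt d$, and their second-moment matrices have a sum of norm $\lesssim\nu_b^2\|Z_S\|^2$. Since $\|Z_S\|_F=O(\nu_b\sqrt d)$, the claim follows from Lemma A.3 applied conditionally.

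The term of order $l$ in (E.2) is therefore $\tilde O(\nu_b^{l+1})$, and the last term is $\tilde O(\nu_b^{M+2})$. These vectors are independent of $x$. Take inner products with $x$ and sum over $b$ with weights $a_b$. This gives

$$
F=F_0+\sum_{j\in J}x^\top Y_j+\Pi+\Pi'.
$$

Here $F_0$ is $\mathcal G$-measurable, $Y_j$ is the vector of Lemma B.4 for the set $J$, $\Pi$ collects the orders $1\le l\le M$, and $\Pi'$ is the remainder. Since $\sum_ba_b\nu_b^2\le k\vartheta$, (E.1) gives

$$
t\Pi=\tilde O(ks)=O(d^{-\varepsilon/3}),\qquad t\Pi'=\tilde O\big(ks\,(k/d)^{M/2}\big)=O(d^{-\varepsilon M/3}).
$$

Consequently,

$$
e^{\mathrm itF}=e^{\mathrm itF_0}\prod_{j\in J}e^{\mathrm itx^\top Y_j}\sum_{r=0}^{M-1}\frac{(\mathrm it\Pi)^r}{r!}+O(d^{-\varepsilon M/3}).\tag{E.3}
$$

*Step 3: the independent factors.* Given $\mathcal G$, the vector $Y_j$ depends only on $x_j$. Let $Y_j'$ be computed from an independent copy of $x_j$. We apply Lemma E.1 to $Y=(Y_j-Y'_j)/\vartheta$, conditionally on the observations outside $J$.

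Its hypotheses hold on an overwhelming event. The lower bound on $\mathbb E|Y|^2$ is Lemma B.4. By Hölder's inequality and (B.2), the conditional $L^4$ norms of all unit projections of $Y$ are bounded by a single $O(1)$ variable.

Put $\psi_j=\mathbb E_je^{\mathrm itx^\top Y_j}$, so that $|\psi_j|^2=1-\chi_s(x)$. By a union bound, there is an overwhelming event $\mathcal E\in\mathcal G$ on which

$$
|\psi_j|\le\exp\big(-\tfrac12d^{-\varepsilon/4}\min(1,s^2d)\big)\qquad\text{for all }j\in J.
$$

*Step 4: factorization.* Expand the matrix products in $\Pi$, keeping the sum over $b$ inside each term. Then $t\Pi$ is a sum of at most $Mk^{M+1}$ terms. Each is $O(s\sqrt d)$ and involves at most $M+1$ observations of $J$.

The Taylor polynomial in (E.3) is thus a sum of monomials, each involving at most $M(M+1)$ observations of $J$. Their $L^1$ norms sum to at most a power of $d$ that depends on $M$.

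Take the conditional expectation of (E.3) given $\mathcal G$. For each monomial, at least $k-M(M+1)\ge k/2$ factors $\psi_j$ split off by independence. On $\mathcal E$, their product has modulus at most $\exp(-d^{\varepsilon/4}/4)$. Off $\mathcal E$, use $|e^{\mathrm itF}|=1$. We obtain $\mathbb E|\varphi(t)|\lesssim_Md^{-\varepsilon M/3}$, and $M$ is arbitrary. ∎

## F Proofs of the main results

**Proof of Theorem 4.1.** Fix $0<\varepsilon\le1/4$. We prove the bound with $d^{4\varepsilon}$ in place of $d^\varepsilon$, which suffices. It is trivial if $N<d^{2\varepsilon}$, so assume otherwise and put $T=Nd^{-\varepsilon}$.

By (B.8), $v=x^\top\Gamma x\asymp1$ on an overwhelming event. Off this event, bound the distance by one. On it, Esseen's inequality (Feller, 1971, Section XVI.3) gives

$$
d_{\rm K}\big(\mathcal L(F\mid x),\mathcal N(0,v)\big)\le\frac1\pi\int_{-T}^T\frac{|\varphi(t)-e^{-vt^2/2}|}{|t|}\,dt+\frac{24}{\pi T\sqrt{2\pi v}}.
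$$

Take $L^p$ norms and use Minkowski's inequality. The range $|t|\le d^\varepsilon$ contributes $\lesssim d^{4\varepsilon}/N$ by Proposition D.2. The remaining range contributes less than any power of $1/d$, by Proposition E.2, $|\varphi|\le1$ and $v\gtrsim1$. The last term is $\lesssim d^\varepsilon/N$. ∎

**Proof of Corollary 5.1.** The iteration in Lemma B.1(b) shows that $\sigma_\ell^2\ge0$. By Lemmas B.2 and A.2(b), $|\bar w_b-w_b^\circ|\lesssim d^{-1/2}\sum_i\theta_{bi}$. Hence $x^\top(\bar w-w^\circ)=O(d^{-1/2})$.

With $h=\theta_{bi}\theta_{ci}$, we also have $\mathbb E[\bar\alpha_{bi}\bar\alpha_{ci}]=\kappa_{bi}\kappa_{ci}u_{bc,\ell(i)}+O(hd^{-1/2})$. Lemma A.2(b) then gives

$$
\big\|\mathbb E[\bar\alpha_{bi}\bar\alpha_{ci}x_ix_i^\top]-\kappa_{bi}\kappa_{ci}u_{bc,\ell(i)}C_i\big\|_F\lesssim h.
$$

So $|\rho_{bc}-V_{bc}u_{bc}|\lesssim\sqrt d\sum_i\theta_{bi}\theta_{ci}$. Lemma B.1(b) and (A.1) yield $|\operatorname{Tr}(C_\ell\Gamma)-\sigma_\ell^2|\lesssim d^{-1/2}$.

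By (B.8), $x^\top\Gamma x=\sigma_\ell^2+O(d^{-1/2})$ and $\sigma_\ell^2\asymp1$. Without the normalization (A.1), the latter reads $\sigma_\ell^2\asymp d\sum_i\theta_i^2$. The laws $\mathcal N(x^\top\bar w,x^\top\Gamma x)$ and $\mathcal N(x^\top w^\circ,\sigma_\ell^2)$ are therefore at Kolmogorov distance $O(d^{-1/2})$. Apply Theorem 4.1 and integrate over $x$. ∎

**Proof of Proposition 4.2.** Write $w=w_1$, $\lambda=\lambda_1$ and $X=[x_1,\dots,x_n]$. The law of $w$ is rotation invariant. Hence the standardized score $U=g(x)/\sqrt{\operatorname{Var}g(x)}$ is centered, its law does not depend on $x\ne0$, and

$$
\mathbb EU^4=\frac{3d}{d+2}\Big(1+\frac{\operatorname{Var}|w|^2}{(\mathbb E|w|^2)^2}\Big).
$$

Let $s_1,\dots,s_n$ be the eigenvalues of $X^\top X/n$, and let $f(s)=s/(s+\lambda)^2$. By right rotation invariance of $X$, $|w|^2$ has the law of $\sum_jf(s_j)u_j^2$, where $u$ is uniform on the unit sphere of $\mathbb R^n$ and independent of the eigenvalues. Put $f_k=n^{-1}\sum_jf(s_j)^k$. Given the eigenvalues, this sum has mean $f_1$ and variance $2(f_2-f_1^2)/(n+2)$.

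Half of the eigenvalues vanish. The empirical law of the others converges to the Marchenko–Pastur law of ratio $1/2$, whose first two inverse moments are $2$ and $8$. So the bounded variables $f_1,f_2$ converge in probability, and their limits tend to $1$ and $4$ as $\lambda\to0$. For small fixed $\lambda$ and large $d$, it follows that $\mathbb E|w|^2\asymp1$ and $\operatorname{Var}|w|^2/(\mathbb E|w|^2)^2\ge5/(2d)$. Hence

$$
\mathbb EU^4\ge3+1/d.
$$

Since $|w|^2\le1/\lambda$, every moment of $U$ is bounded uniformly in $d$.

Let $U'$ be Gaussian and put $\varsigma=d_{\rm K}(U,U')$. We may assume $\varsigma\le1/10$. Chebyshev's inequality for $U$ then gives $\mathbb P(|U'|\le2)>1/2$, so $U'$ has bounded mean and variance.

Integrate the difference of the distribution functions over $[-R,R]$, and use the moment bounds outside this interval. For $k\le4$, $R\ge1$ and any $p$, this gives

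$$
|\mathbb EU^k-\mathbb EU'^k|\lesssim_p\varsigma R^4+R^{-p}.
$$

Choosing $R$ and $p$ suitably, these differences are $\lesssim_\gamma\varsigma^{1-\gamma}$ for every $\gamma>0$. Every Gaussian satisfies $\mathbb EU'^4\le3(\mathbb EU'^2)^2$. Therefore $1/d\lesssim_\gamma\varsigma^{1-\gamma}$, and taking $\gamma$ small proves the claim. ∎
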